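\documentclass[11pt,oneside]{article}
\usepackage[top=1 in, bottom=1 in, left=0.85 in, right=0.85 in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,multirow}
\usepackage[noend,linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathrm{Violation}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Tight Memory-Regret Tradeoff for Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper separates {\em model-free} from {\em model-based} reinforcement learning in tabular Constrained Markov Decision Processes (CMDPs). We study episodic CMDPs with $S$ states, $A$ actions, horizon $H$, and $m$ constraints that must hold from each initial state. A model-based algorithm has $\tilde{\cal O}(\sqrt K)$ regret and constraint violation over $K$ episodes.\footnote{{\bf Notation:} Constants may depend on $m$, and a tilde also hides logarithmic factors. We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.} We prove that every algorithm with $M$ bits of memory, where $SH\le M\le cS^2H$ for a constant $c>0$, has regret plus violation $\Omega\big(HK(SH/M)^{\frac12+\frac3{2m}}\big)$. Thus, with one constraint and two actions, sublinear bounds require memory of the order of the whole transition kernel. For fixed $A$ and $H$ and polynomially large $K$, an algorithm named {\em Sparse-Q} matches the lower bound up to logarithmic factors, for every $m$. With linear function approximation in dimension $m+2$, we show that $\tilde{\cal O}(\sqrt K)$ bounds require $\tilde\Omega(K^{m/(m+3)})$ bits, which approaches the size of the entire data set as $m$ grows.
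\end{abstract}

\section{Introduction}
Model-free reinforcement learning (RL) is attractive because a value function is much smaller than a model. In a tabular problem, the Q-table has $SAH$ entries and the transition kernel has $S^2AH$. This difference is the basis of the standard definition, under which an algorithm is model-free if its space complexity is $o(S^2AH)$ \cite{Str06,Jin18}. Without constraints, the saving has proved to be almost free. Optimistic Q-learning has $\tilde{\cal O}(\sqrt K)$ regret \cite{Jin18}, and a variant is minimax optimal for large $K$ \cite{Zha20}. Model-free algorithms with optimal or near-optimal guarantees are now also known for average-reward and adversarial problems \cite{Zur26,Lev26}.

Safety requirements lead to Constrained Markov Decision Processes (CMDPs) \cite{Alt99}, for which the early regret bounds were model-based (e.g.\ \cite{Efr20}). Wei, Liu and Ying \cite{Wei21} introduced Triple-Q, a model-free algorithm with $\tilde{\cal O}(K^{4/5})$ regret and zero violation. They asked what the fundamental lower bound for model-free algorithms in CMDPs is. Later work reached $\tilde{\cal O}(\sqrt K)$ for well-separated tabular CMDPs \cite{Zho23} and for linear CMDPs \cite{Gho22,Kit25,Zho26}. The algorithms for linear CMDPs store all past transitions.

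These results either fix the initial state or average the constraint over it. In this respect they are weaker than the guarantee of Q-learning, which competes with the best policy for whichever state an episode starts in. The difference matters for safety. When the initial state describes a patient or a customer, an averaged constraint allows the agent to be unsafe for one group forever, provided that it is overly cautious for another. We therefore ask whether a model-free algorithm can learn to satisfy the constraints {\em from each initial state}.

\begin{table}[t]
\caption{The Memory-Regret Tradeoff in Episodic CMDPs ($A$, $H$ and $m$ fixed, $\gamma=\frac12+\frac3{2m}$).}
\label{ta:results}
\begin{center}
\begin{tabular}{|l|l|l|l|}
\toprule
{\bf Constraints} & {\bf Algorithm} & {\bf Memory} & {\bf Regret + Violation}\\
\hline
None & Q-learning \cite{Jin18} & ${\cal O}(S)$ numbers & $\tilde{\cal O}(\sqrt{SK})$\\
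\hline
Averaged & Triple-Q \cite{Wei21} & ${\cal O}(S)$ numbers & $\tilde{\cal O}(\sqrt S K^{4/5}/\delta)$\\
\hline
\multirow{3}{*}{Each initial state} & Any algorithm & $M\le cS^2$ bits & $\Omega(K(S/M)^\gamma)$\\
\cline{2-4}
& Sparse-Q & $M\le cS^2$ bits & $\tilde{\cal O}(K(S/M)^\gamma)$\\
\cline{2-4}
& Model-based & $\tilde{\cal O}(S^2)$ bits & $\tilde{\cal O}(S\sqrt K)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Main Contributions}
We show that it cannot, and we determine how the loss depends on the available memory (Table \ref{ta:results}).
\begin{itemize}[leftmargin=*]
\item {\bf The model is necessary.} With one constraint and two actions, every algorithm with at most $cS^2H$ bits has regret plus violation {\em linear} in $K$. This holds under Slater's condition and with unlimited computation. To our knowledge, it is the first tabular regret problem in which model-based algorithms achieve $\sqrt K$ and model-free algorithms, in the sense of \cite{Str06,Jin18}, do not achieve $K^{1-\beta}$ for any $\beta>0$.
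\item {\bf The tradeoff is tight.} For fixed $A$, $H$ and $m$, the best loss per episode with $M$ bits is $\tilde\Theta((S/M)^\gamma)$, where $\gamma=\frac12+\frac3{2m}$. This covers the whole range from the size of a Q-table to the size of the model.
\item {\bf Function approximation does not remove the barrier.} Unconstrained linear MDPs can be learned with $\tilde{\cal O}(\sqrt K)$ regret and memory polylogarithmic in $K$ \cite{Zan22}. With $m$ constraints, the same rate needs $\tilde\Omega(K^{m/(m+3)})$ bits even in constant dimension. Moreover, when the optimal policy has only $d$ parameters, staying safe from every initial state during learning can need $\Omega(d^2)$ bits.
\end{itemize}
The requirement on each initial state is essential to these results. They give no lower bound for the averaged constraint of \cite{Wei21}.

It is classical that optimal CMDP policies depend on the initial state \cite{Hav96,Alt99}, and algorithms for varying budgets or preferences keep whole tradeoff curves or a model \cite{Bar08,Bou16,Wu21}. Our contribution is to determine how much of this information must be kept. Earlier separations between the two kinds of algorithm concern factored MDPs \cite{Sun19}, particular methods for linear control \cite{Tu19}, or the size of neural networks \cite{Don20}.

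Our tools come from convex geometry. The exponent $\gamma$ is the one that governs the approximation of zonoids in $\mathbb R^{m+1}$ by sums of segments \cite{Bou89,Mat96}, and it also appears in sketching \cite{Li23}. The lower bound uses nearly orthogonal ridge functions, as do the entropy bounds in \cite{Sie24}. The upper bound extends the halving method of \cite{Mat96} from segments to arbitrary polytopes, using the nets of \cite{Dud74,Bro75}.

\section{Problem Formulation}
An episodic CMDP has state space $\cal S$ of size $S$, action space $\cal A$ of size $A$, and horizon $H$. Episode $k$ starts in a state $x_{k,1}$ drawn independently from $\mu_0$. Taking action $a$ in state $x$ at step $h$ yields a reward $r_h(x,a)\in[0,1]$, a utility vector $g_h(x,a)\in[0,1]^m$, and a next state drawn from $\PP_h(\cdot|x,a)$. The agent knows $r$, $g$ and $K$. It does not know $\PP$ or $\mu_0$.

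A policy $\pi$ is any rule for acting during one episode. It may be randomized and may depend on the history of that episode. Let $V^\pi(x)$ and $W^\pi(x)\in\mathbb R^m$ be its expected total reward and utility from initial state $x$. Given thresholds $\rho\in[0,H]^m$, the optimal value is
\begin{equation}
V^*(x)=\max_\pi\{V^\pi(x):\ W^\pi(x)\ge\rho\}.\label{eq:obj}
\end{equation}

\begin{assumption}\label{as:1}
There is $\delta\ge0$ such that for every $x$ with $\mu_0(x)>0$, some policy satisfies $W^\pi(x)\ge\rho+\delta\mathbf 1$.
\end{assumption}
The number $\delta$ is Slater's constant. Our upper bounds allow $\delta=0$, and our lower bounds hold with large $\delta$. If $\pi_k$ is the policy of episode $k$, we define
\begin{align*}
\Reg(K)&=\E\Big[\sum_{k=1}^K\big(V^*(x_{k,1})-V^{\pi_k}(x_{k,1})\big)\Big],\\
\Vio(K)&=\sum_{x}\max_{\ell\in[m]}\Big(\E\Big[\sum_{k\le K:\,x_{k,1}=x}\big(\rho_\ell-W_\ell^{\pi_k}(x)\big)\Big]\Big)^+.
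\end{align*}

\begin{remark}
Surpluses and deficits may cancel among episodes that share an initial state. With one initial state and one constraint, these are the regret and the positive part of the violation in \cite{Wei21}. Our lower bounds also apply to the stricter criteria that allow no cancellation.
\end{remark}

An algorithm {\em has $M$ bits of memory} if all it carries into episode $k$ is a string $\zeta_k\in\{0,1\}^M$. The policy $\pi_k$ is a function of $(k,\zeta_k)$, and $\zeta_{k+1}$ may depend on $(k,\zeta_k)$ and on everything that happens in episode $k$. We do not restrict computation or workspace within an episode.

\section{Sparse-Q}
In this section, we describe the algorithm that attains the optimal tradeoff and state the main theorem. Write $u_h=(r_h,g_h)$, and let $\cal W$ be the probability simplex in $\mathbb R^{m+1}$. A weight $w\in\cal W$ is a normalized Lagrange multiplier. Under an averaged constraint, one multiplier serves all initial states. In \eqref{eq:obj}, each initial state has its own, so the agent needs the Q-values of the reward $\ip{w}{u_h}$ for many $w$ at once. Sparse-Q obtains them as follows.
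\begin{itemize}[leftmargin=*]
\item It stores a kernel $\tilde\PP$ with at most $n$ successors for each $(x,a,h)$. This kernel defines, for all $w\in\cal W$,
\begin{equation}
Q_h(x,a;w)=\ip{w}{u_h(x,a)}+\sum_{x'}\tilde\PP_h(x'|x,a)U_{h+1}(x';w),\qquad U_h(x;w)=\max_aQ_h(x,a;w),\label{eq:Q}
\end{equation}
with $U_{H+1}=0$. Let $\pi_w$ be the greedy policy for $Q(\cdot,\cdot;w)$.
\item It estimates one row of $\PP$ at a time, and compresses that row before moving to the next. The compressed row can be far from the true row. It only has to give nearly the same backups for every $w$, which is a form of value equivalence \cite{Gri20}. Sampling $n$ successors would give error of order $n^{-1/2}$. A careful choice gives $\tilde{\cal O}(n^{-\gamma})$.
\item It selects $w$ with a virtual queue, as Triple-Q does, but keeps one queue $Z(x)\in\mathbb R^{m+1}$ for each initial state. The rule is that of Blackwell approachability \cite{Bla56}, with reward target
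\begin{equation}
v(x)=\max\big\{v\in[0,H]:\ \ip{w}{(v,\rho)}\le U_1(x;w)+\epsilon\ \text{ for all }w\in{\cal W}\big\}.\label{eq:target}
\end{equation}
We set $v(x)=0$ if there is no such $v$. The quantities in \eqref{eq:Q} and \eqref{eq:target} are recomputed when needed.
\end{itemize}
Algorithm \ref{alg} gives the details. There, $C_1\ge2$ is the constant of Lemma \ref{le:sparse}, and $\lfloor\cdot\rfloor_\epsilon$ rounds each coordinate down to a multiple of $\epsilon$.

\begin{algorithm}[htb]
\caption{Sparse-Q with row size $n\le S$}\label{alg}
Set $\tau_n=C_1n^{-\gamma}\sqrt{\log(2n)}$, $\epsilon=3H^2\tau_n$, and $Z(x)\leftarrow0$ for all $x$\;
\For{$h=H,\dots,1$ and each $(x,a)$}{
Compute an estimate $\hat p$ of $\PP_h(\cdot|x,a)$ by the procedure of Lemma \ref{le:explore}\tcp*{\small Phase 1}
Apply Lemma \ref{le:sparse} to $\hat p$ and the functions $U_{h+1}(x';\cdot)/H$, $x'\in\cal S$\;
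Store the result as $\tilde\PP_h(\cdot|x,a)$ and discard $\hat p$\;
}
\For{each remaining episode}{
Observe the initial state $x$ and set $w\leftarrow Z(x)/\|Z(x)\|_1$ (any $w$ if $Z(x)=0$)\tcp*{\small Phase 2}
Follow $\pi_w$ and let $Y=\sum_hu_h(x_h,a_h)$\;
$Z(x)\leftarrow\big(Z(x)+\lfloor(v(x),\rho)-Y\rfloor_\epsilon-2\epsilon\mathbf 1\big)^+$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $m\ge1$, and let $\gamma=\frac12+\frac3{2m}$ and $\iota=\log(2SAHK)$. There are $c,C>0$, depending only on $m$, such that the following hold whenever $A\ge2$, $H\ge2m+2$ and $SH\le M\le cS^2H$.
\begin{enumerate}[label=(\alph*)]
\item For every $K$ and every algorithm with $M$ bits, there is a CMDP with $\delta\ge H/(4m+4)$ on which
$$\Reg(K)+\Vio(K)\ge c\,HK\Big(\frac{SH}{M}\Big)^{\gamma}.$$
\item If $K\ge(SAH)^C$, there is an algorithm with $M$ bits that satisfies, on every CMDP,
$$\max\{\Reg(K),\Vio(K)\}\le C\iota^{5/2}H^2K\Big(\frac{SAH}{M}\Big)^{\gamma}.$$
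\item There is an algorithm with ${\cal O}(S^2AH\iota)$ bits whose regret and violation are ${\cal O}(SAH^2\iota\sqrt K)$ on every CMDP.
\end{enumerate}
\end{theorem}

Part (c) follows from standard optimism and is included for comparison. To see the separation, take $m=1$, $A=2$, $H=4$, and an algorithm that uses $S^{2-\beta}\mathrm{polylog}(K)$ bits for some $\beta>0$. Let $S$ be a sufficiently large power of $\log K$. Then the algorithm loses $\tilde\Omega(K)$ by (a), while the model-based algorithm loses $\tilde{\cal O}(\sqrt K)$.

\section{Proof of the Main Theorem}
We prove (a) and (b) in this section. Part (c) is the case $d=SA$ of Lemma \ref{le:full} in the appendix.

\subsection{Notation}
We write $J^\pi(x)=(V^\pi(x),W^\pi(x))$ and $\PP_hf(x,a)=\sum_{x'}\PP_h(x'|x,a)f(x')$. The constants $c$ and $C$ may change from line to line. We say that $X$ has variance proxy $s^2$ if $\E e^{\theta X}\le e^{\theta^2s^2/2}$ for all real $\theta$. If $2^M$ variables $X_\zeta$ each have variance proxy $s^2$, then
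\begin{equation}
\E\max_\zeta X_\zeta\le s\sqrt{2M}.\label{eq:max}
\end{equation}
Table \ref{ta:notations} in the appendix lists the main symbols.

\subsection{Lower Bound}
\subsubsection{Outline of the Lower Bound Analysis}
\begin{itemize}[leftmargin=*]
\item {\bf Step 1:} We construct $N^m$ nearly orthogonal functions of the multiplier $\lambda$. Any sum of them with signs $\pm1$ is, after scaling, close to the difference between the Lagrangian Q-values of two actions (Lemmas \ref{le:cos} and \ref{le:measure}). One state can thus hide $N^m$ random signs.
\item {\bf Step 2:} We give each initial state its own multiplier. Regret plus violation then dominates the Lagrangian regret (Lemma \ref{le:lagrange}).
\item {\bf Step 3:} In a given episode, the algorithm uses one of only $2^M$ policies. If the number of hidden signs is a large multiple of $M$, none of these policies is well correlated with the optimal actions (Lemma \ref{le:few}).
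\end{itemize}

\subsubsection{Detailed Proof}
Fix an integer $N\ge1$ and let $L=32N$. Define
$$\Lambda=\Big\{\frac{l}{mL}:\ l\in[L]^m\Big\},\qquad {\cal I}=\{N+1,\dots,2N\}\times\{0,\dots,N-1\}^{m-1}.$$
For $(t,j)\in\cal I$, let $\omega_j=(1,j/N)\in[0,1]^m$ and
$$\psi_{t,j}(\lambda)=\cos\big(2\pi mt\ip{\omega_j}{\lambda}\big).$$
Every $\lambda\in\Lambda$ has $\|\lambda\|_1\le1$, so $\ip{\omega_j}{\lambda}\in[0,1]$. We write $\E_\lambda$ for the uniform average over $\Lambda$. For $\sigma\in\{\pm1\}^{\cal I}$, let $F_\sigma=\sum_{t,j}\sigma_{t,j}\psi_{t,j}$.

\begin{lemma}\label{le:cos}
(a) Every $\alpha:\Lambda\to[-1,1]$ satisfies $\sum_{t,j}(\E_\lambda[\alpha\psi_{t,j}])^2\le2^m$. (b) If $\sigma$ is uniformly random, then $\E_\sigma\E_\lambda|F_\sigma|\ge N^{m/2}/4$.
\end{lemma}
\begin{proof}
(a) Regard $\alpha$ as a function of $l\in[L]^m$, index the coordinates of $j$ by $2,\dots,m$, and put $e(z)=\exp(2\pi\sqrt{-1}z)$. Then $L^m\E_\lambda[\alpha\psi_{t,j}]$ is the real part of
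$$\hat\alpha(t,j)=\sum_{l}\alpha(l)\,e\Big(\frac{tl_1}{L}\Big)\prod_{\ell=2}^me\Big(\frac{tj_\ell l_\ell}{NL}\Big).$$
The points $t/L$ lie in $[0,1/16]$ and are $1/L$-separated. For each fixed $t$, so are the points $tj_\ell/(NL)$, because $N<t\le2N$. Apply the large sieve (Lemma \ref{le:cited}(a)) to the coordinates $m,\dots,2$ with $t$ fixed, and then to the first coordinate. Each application costs a factor $2L$. Hence
$$\sum_{t,j}|\hat\alpha(t,j)|^2\le(2L)^m\sum_l\alpha(l)^2\le2^mL^{2m}.$$

(b) Let $s(\lambda)^2=\sum_{t,j}\psi_{t,j}(\lambda)^2\le N^m$. By Khintchine's inequality,
$$\E_\sigma|F_\sigma(\lambda)|\ge s(\lambda)/\sqrt3\ge s(\lambda)^2/\sqrt{3N^m}.$$
Since $0<2t<L$, averaging over $l_1$ gives $\E_\lambda\psi_{t,j}^2=1/2$. The claim follows from $2\sqrt3<4$.
\end{proof}

The next lemma expresses $F_\sigma$, approximately, through the Lagrangian values of simple states. Let $\cal T$ be the set of pairs $(j,b)$ with $j\in\{0,\dots,N-1\}^{m-1}$ and $b\in\{0,\frac1{mL},\frac2{mL},\dots,1\}$. Put
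$$\kappa=\frac1{225m^2N^{m+3/2}}.$$

\begin{lemma}\label{le:measure}
There are functions $\tilde\psi_{t,j}$ with $|\tilde\psi_{t,j}-\psi_{t,j}|\le1/50$ on $\Lambda$ such that the following holds. For every $\sigma$, with $\tilde F_\sigma=\sum_{t,j}\sigma_{t,j}\tilde\psi_{t,j}$, there is $\nu_\sigma\in\mathbb R^{\cal T}$ with $\|\nu_\sigma\|_1\le1$ and
$$\sum_{(j,b)\in\cal T}\nu_\sigma(j,b)\max\{b,\ip{\omega_j}{\lambda}\}=\kappa\tilde F_\sigma(\lambda)\qquad\text{for all }\lambda\in\Lambda.$$
\end{lemma}
\begin{proof}
Interpolate $z\mapsto\cos(2\pi mtz)$ linearly between the knots $b$, and let $\tilde\psi_{t,j}(\lambda)$ be the value of the interpolant at $\ip{\omega_j}{\lambda}$. The error is at most $\frac18(2\pi t/L)^2\le\frac18(\pi/8)^2<1/50$.

Fix $j$ and let $\varphi(z)=\sum_t\sigma_{t,j}\cos(2\pi mtz)$. These cosines are orthogonal on $[0,1]$, so
$$\int_0^1|\varphi''|\le\Big(\int_0^1(\varphi'')^2\Big)^{1/2}\le(4\pi mN)^2\sqrt{N/2}\le112m^2N^{5/2}.$$
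The interpolant of $\varphi$ equals $\varphi(0)+\sum_{b<1}c_b(z-b)^+$, where $c_0$ is its first slope and the other $c_b$ are its changes of slope. The slopes are values of $\varphi'$ at increasing points, and $\varphi'(0)=0$. Therefore $\sum_b|c_b|\le\int_0^1|\varphi''|$.

On $[0,1]$ we have $1=\max\{1,z\}$ and $(z-b)^+=\max\{b,z\}-b\max\{1,z\}$. So the interpolant is a combination of the functions $\max\{b,z\}$ whose coefficients have absolute sum at most $N+224m^2N^{5/2}\le225m^2N^{5/2}$. Summing over the $N^{m-1}$ values of $j$ and multiplying by $\kappa$ proves the lemma.
\end{proof}

We now define the hard CMDP. It has integer parameters $R$ and $B$, and an array $\sigma^{i,y}\in\{\pm1\}^{\cal I}$ for each $i\in[R]$ and $y\in[B]$. From here on, $\sigma$ denotes the collection of these arrays.
\begin{itemize}[leftmargin=*]
\item The initial state is uniform on $\Lambda$, and $\rho=R\mathbf 1$.
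\item The state stays at $\lambda$ for $2mR$ {\em pricing steps}, $2R$ for each constraint. At a pricing step of constraint $\ell$, one action gives reward $\lambda_\ell$ and the other gives one unit of utility $\ell$.
\item Then come $R$ {\em rounds} of two steps. Round $i$ begins in a state $y$ that is uniform on $[B]$ and independent of the past. Action $a\in\{\pm1\}$ leads to state $(j,b)\in\cal T$ with probability $(a\,\nu_{\sigma^{i,y}}(j,b))^+$, and to a null state with the remaining probability. In state $(j,b)$, one action gives reward $b$ and the other gives utility vector $\omega_j$.
\end{itemize}
All other rewards and utilities are zero. Extra steps are idle, and extra actions copy existing ones. Only the transitions depend on $\sigma$. Taking utility at every pricing step shows that $\delta=R$ is valid. State labels can be reused at different steps, so it suffices to have
\begin{equation}
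S\ge\max\{B,(34N)^m\}.\label{eq:states}
\end{equation}

Define the Lagrangian value and the Lagrangian regret by
$${\cal L}^\pi(\lambda)=V^\pi(\lambda)+\ip{\lambda}{W^\pi(\lambda)},\qquad \gap_\sigma(\pi)=\E_\lambda\Big[\max_{\pi'}{\cal L}^{\pi'}(\lambda)-{\cal L}^\pi(\lambda)\Big].$$

\begin{lemma}\label{le:lagrange}
On this CMDP, $\Reg(K)+\Vio(K)\ge\sum_{k=1}^K\E[\gap_\sigma(\pi_k)]$.
\end{lemma}
\begin{proof}
Fix $\lambda$ and a policy that maximizes ${\cal L}^\pi(\lambda)$. Let $\bar g\in[0,R]^m$ be its expected utility during the rounds. At a pricing step, both actions have the same Lagrangian payoff and the same transition. The policy therefore remains a maximizer if it takes utility with probability $(R-\bar g_\ell)/(2R)$ at each pricing step of constraint $\ell$, and plays the rounds as before. Its total utility is then exactly $\rho$. Hence $V^*(\lambda)\ge\max_{\pi'}{\cal L}^{\pi'}(\lambda)-\ip{\lambda}{\rho}$, and every $\pi$ satisfies
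$$V^*(\lambda)-V^\pi(\lambda)+\ip{\lambda}{\rho-W^\pi(\lambda)}\ge\max_{\pi'}{\cal L}^{\pi'}(\lambda)-{\cal L}^\pi(\lambda).$$
Sum over episodes and take expectations, noting that $x_{k,1}$ is independent of $\pi_k$. Since $\lambda\ge0$ and $\|\lambda\|_1\le1$, the inner products add up to at most $\Vio(K)$.
\end{proof}

\begin{lemma}\label{le:few}
Suppose that $N^m\ge2^{m+8}M/(RB)$ and that all signs are independent and uniform. Then every fixed set $\Pi$ of at most $2^M$ policies satisfies
$$\E_\sigma\min_{\pi\in\Pi}\gap_\sigma(\pi)\ge\frac{R}{4500m^2}N^{-(m+3)/2}.$$
\end{lemma}
\begin{proof}
Abbreviate $F_{i,y}=F_{\sigma^{i,y}}$ and $\tilde F_{i,y}=\tilde F_{\sigma^{i,y}}$. The best Lagrangian payoff in state $(j,b)$ is $\max\{b,\ip{\omega_j}{\lambda}\}$, and actions in one round do not affect the states of later rounds. By Lemma \ref{le:measure}, the optimal Lagrangian Q-values of the actions $+1$ and $-1$ in state $y$ of round $i$ differ by $\kappa\tilde F_{i,y}(\lambda)$. So action $a$ loses $\frac\kappa2(|\tilde F_{i,y}(\lambda)|-a\tilde F_{i,y}(\lambda))$.

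Let $\alpha^\pi_{i,y}(\lambda)\in[-1,1]$ be the expected action of $\pi$ at the start of round $i$, given $\lambda$ and $y$. Summing the losses over the rounds gives
\begin{equation}
\gap_\sigma(\pi)\ge\frac{\kappa}{2B}\sum_{i,y}\E_\lambda\big[|F_{i,y}|-2|\tilde F_{i,y}-F_{i,y}|\big]-\frac\kappa2G(\pi),\label{eq:gap}
\end{equation}
where
$$G(\pi)=\frac1B\sum_{i,y}\sum_{t,j}\sigma^{i,y}_{t,j}\,\E_\lambda[\alpha^\pi_{i,y}\psi_{t,j}].$$
By Lemma \ref{le:cos}(b), $\E_\sigma\E_\lambda|F_{i,y}|\ge N^{m/2}/4$. By Lemma \ref{le:measure} and the Cauchy--Schwarz inequality, $\E_\sigma|\tilde F_{i,y}(\lambda)-F_{i,y}(\lambda)|\le N^{m/2}/50$.

For fixed $\pi$, the function $\alpha_{i,y}^\pi$ depends only on the signs of the rounds before $i$. Given those signs, the part of $G(\pi)$ from round $i$ is a sum of independent signs with fixed coefficients. By Lemma \ref{le:cos}(a), the squares of the coefficients sum to at most $2^m/B$. Conditioning round by round shows that $G(\pi)$ has variance proxy $2^mR/B$. So \eqref{eq:max} gives
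$$\E_\sigma\max_{\pi\in\Pi}G(\pi)\le R\sqrt{\frac{2^{m+1}M}{RB}}\le\frac{RN^{m/2}}{\sqrt{128}}.$$
Since $\frac14-\frac2{50}-\frac1{\sqrt{128}}>\frac1{10}$, inequality \eqref{eq:gap} yields the lower bound $\kappa RN^{m/2}/20$, as claimed.
\end{proof}

To finish, choose
$$R=\Big\lfloor\frac{H}{2m+2}\Big\rfloor\ge\frac H{4m+4},\qquad B=S,\qquad N=\Big\lceil\Big(\frac{2^{m+8}M}{RS}\Big)^{1/m}\Big\rceil.$$
Since $M\ge SH$, we have $N^m\le CM/(SH)$. So \eqref{eq:states} holds when $M\le cS^2H$. For each $k$, the policy $\pi_k$ belongs to a set of at most $2^M$ policies that does not depend on $\sigma$. Lemmas \ref{le:lagrange} and \ref{le:few} now give
$$\E_\sigma\big[\Reg(K)+\Vio(K)\big]\ge\frac{KR}{4500m^2}(N^m)^{-\gamma}\ge cHK\Big(\frac{SH}M\Big)^\gamma.$$
Some $\sigma$ attains at least the average, which proves Theorem \ref{thm:main}(a).

\subsection{Upper Bound}
\subsubsection{Outline of the Upper Bound Analysis}
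The main step is Lemma \ref{le:sparse}, which compresses a mixture of convex functions of $w$. We divide $\cal W$ into cells of diameter $\Delta$ on which the mixture is nearly affine, and we preserve its affine part on each cell exactly. The remainders are nonnegative, have size ${\cal O}(\Delta)$, and have mean ${\cal O}(\Delta^2)$. Their second moment is thus ${\cal O}(\Delta^3)$. With $n$ successors we can afford $\Delta\approx n^{-1/m}$, and the error is about $\sqrt{\Delta^3/n}=n^{-\gamma}$. Lemma \ref{le:plan} then shows that every $\pi_w$ is nearly optimal for its weight, and a drift analysis of the queues completes the proof.

\subsubsection{Detailed Proof}
\begin{lemma}\label{le:sparse}
Let each of $f_1,\dots,f_S:{\cal W}\to[0,1]$ be a maximum of finitely many linear functions with coefficients in $[0,1]^{m+1}$. For every probability vector $p$ and every $n\ge1$, there is a probability vector $q$ with at most $n$ nonzero entries, all multiples of $n^{-3}$, such that
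$$\sup_{w\in\cal W}\Big|\sum_i(p_i-q_i)f_i(w)\Big|\le\tau_n=C_1n^{-\gamma}\sqrt{\log(2n)}.$$
Here $C_1\ge2$ depends only on $m$.
\end{lemma}
\begin{proof}
By enlarging $C_1$, we may assume $n\ge128(m+1)$. Identify $w$ with its last $m$ coordinates $z\in[0,1]^m$. Each $f_i$ is convex in $z$, and at each point we fix a subgradient $\nabla f_i(z)\in[-1,1]^m$. Suppose that $p$ has $s>n$ nonzero entries. We show how to remove at least $s/8$ of them.

{\em Cells.} Let $\Gamma(z)=\sum_ip_i\nabla f_i(z)$ and $k=\lfloor(s/(128(m+1)))^{1/m}\rfloor\ge1$. Partition $[-1,2]^m$ into $k^m$ cubes of diameter $\Delta=3\sqrt m/k\le Cs^{-1/m}$. A cell consists of all $z$ for which $z+\Gamma(z)$ lies in a given cube. Choose an anchor in each nonempty cell, and let $z'$ be the anchor of the cell of $z$. By convexity, all three terms on the left of
$$\|z-z'\|^2+2\ip{\Gamma(z)-\Gamma(z')}{z-z'}+\|\Gamma(z)-\Gamma(z')\|^2\le\Delta^2$$
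are nonnegative. Define the remainders
$$D_i(z)=f_i(z)-f_i(z')-\ip{\nabla f_i(z')}{z-z'}.$$
Convexity also gives $0\le D_i(z)\le\ip{\nabla f_i(z)-\nabla f_i(z')}{z-z'}$. Hence $D_i(z)\le2\sqrt m\Delta$ and $\sum_ip_iD_i(z)\le\Delta^2/2$, so
\begin{equation}
\sum_ip_iD_i(z)^2\le\sqrt m\,\Delta^3.\label{eq:var}
\end{equation}

{\em Partial coloring.} Let $I$ index the $\lceil s/2\rceil$ smallest nonzero entries of $p$. Each of them is at most $2/s$. Let $\cal N$ be an $s^{-2}$-net of the domain of size at most $(Cs)^{2m}$. We apply Lemma \ref{le:cited}(b) in $\mathbb R^I$ to two families of vectors.
\begin{itemize}[leftmargin=*]
\item With threshold $0$: the vector $(p_i)$ and, for each anchor $z'$, the vector $(p_if_i(z'))$ and the $m$ vectors formed by the coordinates of $p_i\nabla f_i(z')$. There are at most $1+s/128$ of these.
\item With threshold $4\sqrt{\log|{\cal N}|}$: the vectors $(p_iD_i(z))$ for $z\in\cal N$.
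\end{itemize}
The hypothesis holds because $2+s/128\le s/32\le|I|/16$. We obtain $\chi\in[-1,1]^I$ with at least half of its entries equal to $\pm1$. By the first family, the affine parts cancel. By the second family and \eqref{eq:var}, every $z\in\cal N$ then satisfies
$$\Big|\sum_{i\in I}p_i\chi_if_i(z)\Big|=\Big|\sum_{i\in I}p_i\chi_iD_i(z)\Big|\le4\sqrt{\log|{\cal N}|}\sqrt{\frac{2\sqrt m\Delta^3}{s}}\le Cs^{-\gamma}\sqrt{\log s}.$$
The left side is $\sqrt m$-Lipschitz in $z$, and $\gamma\le2$. So the bound extends to all $z$ with a larger $C$.

Replacing $\chi$ by $-\chi$ if necessary, at least $s/8$ of its entries equal $-1$. Replace $p_i$ by $p_i(1+\chi_i)$ for $i\in I$. Since $\sum_{i\in I}p_i\chi_i=0$, the result is a probability vector with at most $7s/8$ nonzero entries.

{\em Iteration.} Repeat until at most $n$ entries remain. The support sizes decrease geometrically, so the errors sum to at most $Cn^{-\gamma}\sqrt{\log n}$. Finally, round the entries down to multiples of $n^{-3}$ and add the lost mass to one of them. This adds at most $n^{-2}\le n^{-\gamma}$ to the error.
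\end{proof}

By induction on \eqref{eq:Q}, each $U_{h+1}(x';\cdot)/H$ has the form required by this lemma, so Sparse-Q is well defined.

Call $x$ {\em reachable at step $h$} if some policy visits it at that step with probability at least $S^{-6}$ when $x_1\sim\mu_0$. Call an initial state {\em frequent} if $\mu_0(x)\ge S^{-3}$. Let $\cal E$ be the event that $\|\hat p-\PP_h(\cdot|x,a)\|_1\le S^{-2}$ whenever $x$ is reachable at step $h$. By Lemma \ref{le:explore}, $\Pr({\cal E})\ge1-1/K$, and Phase 1 lasts at most $K_0=\mathrm{poly}(S,A,H)\,\iota$ episodes.

\begin{lemma}\label{le:plan}
On $\cal E$, for every frequent $x$, every $w\in\cal W$ and every policy $\pi$,
$$\ip{w}{J^\pi(x)}\le U_1(x;w)+\epsilon\qquad\text{and}\qquad\ip{w}{J^{\pi_w}(x)}\ge U_1(x;w)-\epsilon.$$
\end{lemma}
\begin{proof}
Suppress $w$ in $Q$ and $U$. Telescoping \eqref{eq:Q} along a trajectory of $\pi$ from $x$ gives
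$$U_1(x)-\ip{w}{J^\pi(x)}=\E\sum_h\big(U_h(x_h)-Q_h(x_h,a_h)\big)+\E\sum_h(\tilde\PP_h-\PP_h)U_{h+1}(x_h,a_h).$$
The first sum is nonnegative, and it vanishes for $\pi=\pi_w$. A term of the second sum has absolute value at most $H\tau_n+HS^{-2}$ if $x_h$ is reachable, and at most $H$ otherwise. From a frequent initial state, a given unreachable state is visited at step $h$ with probability at most $S^{-3}$. So $x_h$ is unreachable with probability at most $S^{-2}$. The second expectation is thus at most $H^2(\tau_n+2S^{-2})$ in absolute value. This is at most $\epsilon$, because $\tau_n\ge n^{-2}\ge S^{-2}$.
\end{proof}

We next analyze Phase 2, conditionally on an outcome of Phase 1 in $\cal E$. We may assume $\epsilon\le H$, since regret and violation never exceed $HK$. Consider an episode $k$ that starts in a frequent state $x$, and let
$$X_k=\lfloor(v(x),\rho)-Y\rfloor_\epsilon-2\epsilon\mathbf 1$$
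be the increment of the queue. Its coordinates lie in $[-4H,4H]$.

Applying Lemma \ref{le:plan} to an optimal policy for \eqref{eq:obj} shows that $V^*(x)$ is feasible in \eqref{eq:target}. Hence $v(x)\ge V^*(x)$. Given the past and $x$, it follows that
\begin{equation}
\E[X_k]\ge(V^*(x),\rho)-J^{\pi_k}(x)-3\epsilon\mathbf 1.\label{eq:incr}
\end{equation}
Under the same conditioning, \eqref{eq:target} and the second inequality of Lemma \ref{le:plan} give
$$\E\ip{w}{X_k}\le\big(U_1(x;w)+\epsilon\big)-\big(U_1(x;w)-\epsilon\big)-2\epsilon=0.$$
The queue $Z(x)$ is a nonnegative multiple of $w$, and $\|(Z+X_k)^+\|^2\le\|Z\|^2+2\ip{Z}{X_k}+\|X_k\|^2$. So the Lyapunov function $\sum_{x\text{ frequent}}\|Z(x)\|^2$ has drift at most $16(m+1)H^2$ per episode. By the Cauchy--Schwarz inequality, the final queues satisfy
\begin{equation}
\E\sum_{x\text{ frequent}}\|Z(x)\|\le4H\sqrt{(m+1)SK}.\label{eq:queue}
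\end{equation}
The increments of a queue sum to at most its final value. By \eqref{eq:incr}, the Phase 2 episodes that start at a frequent $x$ therefore contribute at most $3\epsilon K\mu_0(x)+\E\|Z(x)\|$ to the regret and to the deficit of each constraint.

Phase 1 contributes at most $HK_0$, the failure of $\cal E$ at most $H$, and the other initial states at most $HK/S^2$. Together with \eqref{eq:queue}, this gives
$$\max\{\Reg(K),\Vio(K)\}\le3\epsilon K+4H\sqrt{(m+1)SK}+HK_0+H+\frac{HK}{S^2}.$$
Since $\epsilon\ge H/S^2$, the right side is ${\cal O}(\epsilon K)$ when $K\ge(SAH)^C$.

It remains to count the memory. The sparse kernel takes ${\cal O}(nSAH\iota)$ bits, and the procedure of Lemma \ref{le:explore} takes ${\cal O}(SAH\iota)$. Each queue coordinate is $\epsilon$ times an integer that is at most $4KS^2$. The total is at most $C_2nSAH\iota$ bits for a constant $C_2\ge1$. Take $n=\lfloor M/(C_2SAH\iota)\rfloor\le S$. If $n\ge1$, then $\epsilon\le C\iota^{5/2}H^2(SAH/M)^\gamma$. If $n=0$, the claimed bound exceeds $HK$ for large $C$, and any fixed policy meets it. This proves Theorem \ref{thm:main}(b).

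\section{Linear Function Approximation}\label{sec:linear}
It is suggested in \cite{Wei21} that the tables of Triple-Q be replaced by function approximators. This section gives two limits on any such method when the constraints apply to each initial state.

Following \cite{Jin20,Gho22}, a CMDP is {\em linear} if there are known features $\phi_h(x,a)\in\mathbb R^d$ of norm at most one with the following properties. Each coordinate of $u_h$ has the form $\ip{\phi_h}{\theta}$ with $\|\theta\|\le\sqrt d$. Also, $\PP_h(\cdot|x,a)=\ip{\phi_h(x,a)}{\mu_h(\cdot)}$, where $\|\sum_{x'}f(x')\mu_h(x')\|\le\sqrt d$ for all $f:{\cal S}\to[0,1]$.

\subsection{The Memory Must Grow with the Data}
\begin{theorem}\label{thm:linear}
For all $m,M\ge1$, there are features with $d=m+2$, $H=3$, $A=m+1$ and $S={\cal O}(M)$ such that the following holds. For every $K$ and every algorithm with $M$ bits, some linear CMDP with these features and $\delta=1/(2m)$ has
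$$\Reg(K)+\Vio(K)\ge cKM^{-\gamma}.$$
\end{theorem}
So $\tilde{\cal O}(\sqrt K)$ bounds require $\tilde\Omega(K^{m/(m+3)})$ bits. Storing all trajectories is enough to achieve them, by Lemma \ref{le:full}.

\begin{proof}
Use the hard CMDP with $R=B=1$ and $N=\lceil(2^{m+8}M)^{1/m}\rceil$, with two changes. First, multiply the payoffs of the states $(j,b)$ by $1/(2m)$ and set $\rho=\mathbf 1/(2m)$. Second, replace the pricing steps by a single step. In it, action $0$ gives reward $1$, and action $\ell\in[m]$ gives reward $1-\lambda_\ell$ together with one unit of utility $\ell$.

Choosing $\ell$ uniformly shows that $\delta=1/(2m)$ is valid. All $m+1$ actions have Lagrangian payoff $1$. If the round yields expected utility $\bar g\le\rho$, then taking action $\ell$ with probability $\rho_\ell-\bar g_\ell$, and action $0$ otherwise, makes the total utility equal to $\rho$. So Lemma \ref{le:lagrange} still holds. Lemma \ref{le:few} holds with an extra factor $1/(2m)$, and the bound follows.

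At steps 1 and 3, the next state is fixed, and we use the features $(r_h,g_h,1)/\sqrt d$. At step 2 there are only two distinct actions, which we represent by two standard basis vectors. These features make the CMDP linear and do not depend on $\sigma$.
\end{proof}

\subsection{Zero Violation Needs Quadratic Memory}
In the instances above, every near-optimal policy has a long description. We now show that safety can require large memory even when the optimal policy has a short one.

Let $H=m=1$ and $\rho=1/2$, and let the states be the unit vectors of $\mathbb R^d$, with $d\ge4$ even. Action $0$ has reward $0$ and utility $1$. Action $1$ has reward $1$ and utility $(1-\ip{x}{\theta})/2$. In this subsection the utility is unknown: $\theta$ is a hidden unit vector, and the utility of the chosen action is observed without noise. A policy that takes action $1$ with probability $p(x)$ is feasible at $x$ exactly when $p(x)\le1/(1+\ip{x}{\theta}^+)$, and equality is optimal.

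Call an algorithm {\em safe} if, on every instance, with probability at least $3/4$, all of its policies are feasible at all states, including those outside the support of $\mu_0$. Pessimistic algorithms based on confidence ellipsoids, such as that of \cite{Pac21}, give guarantees of this kind.

\begin{theorem}\label{thm:safe}
There is a universal $c>0$ such that every safe algorithm with $M\le cd^2$ bits has $\Reg(K)\ge K/6$ on some instance.
\end{theorem}
\begin{proof}
Let $v_1,\dots,v_d$ be the columns of a uniformly random rotation. Let $\mu_0$ be uniform on the first $d/2$ columns, and let $\theta$ be a uniformly chosen one of the others. All observed states are orthogonal to $\theta$. So, given the rotation, $\zeta_k$, $x_{k,1}$ and $\theta$ are independent.

Fix $k$. For a memory string $\zeta$ with policy $p_\zeta$, let $f_\zeta(x)$ be the distance from $x$ to $\{x':p_\zeta(x')\ge2/3\}$, truncated at $1$. If $p_\zeta$ is feasible everywhere, each $x'$ in this set has $\ip{x'}{\theta}\le1/2$, and so $f_\zeta(\theta)=1$. Hence $\E f_{\zeta_k}(\theta)\ge3/4$. Define
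$$G_\zeta=\frac2d\sum_{i\le d/2}\big(f_\zeta(v_{d/2+i})-f_\zeta(v_i)\big).$$
This function of the rotation has mean zero and is $(2/\sqrt d)$-Lipschitz in the Frobenius norm. By Lemma \ref{le:cited}(c), it has variance proxy $C/d^2$. For small $c$, inequality \eqref{eq:max} gives
$$\E\big[f_{\zeta_k}(\theta)-f_{\zeta_k}(x_{k,1})\big]=\E G_{\zeta_k}\le C\sqrt M/d\le1/4.$$
So $\E f_{\zeta_k}(x_{k,1})\ge1/2$. The regret of episode $k$ is $1-p_{\zeta_k}(x_{k,1})\ge f_{\zeta_k}(x_{k,1})/3$.
\end{proof}

Both hypotheses matter. With ${\cal O}(d^2)$ numbers, the agent can store a basis of the states at which it has tried action $1$, along with their utilities. It then acts optimally on their span and uses $p=1/2$ elsewhere. This is safe. Each episode outside the span costs at most $1/2$ and enlarges the span with probability $1/2$, so the regret is at most $d$.

With ${\cal O}(d)$ numbers, the agent can use $p(x)=\max\{\frac12,1/(1+\ip{x}{\hat\theta}^+)\}$, starting from $\hat\theta=0$. After each use of action $1$ it sets $\hat\theta\leftarrow\hat\theta+\ip{x}{\theta-\hat\theta}x$, which lowers $\|\theta-\hat\theta\|^2$ by $\ip{x}{\theta-\hat\theta}^2$. These squared errors therefore have expected sum at most $2$ over all episodes. The regret and the deficit of an episode are each at most $|\ip{x}{\theta-\hat\theta}|$, so their expected totals are at most $\sqrt{2K}$. In this problem, then, it is the demand for {\em zero} violation that forces quadratic memory.

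\section{Conclusions}
When constraints must hold from each initial state, a value function of the usual size is not enough. For fixed $A$, $H$ and $m$, the best loss per episode with $M$ bits is $\tilde\Theta((S/M)^{\frac12+\frac3{2m}})$, until $M$ reaches the size of the model. With one constraint, a moderate multiple of the Q-table already makes the loss small. With many constraints, the exponent approaches $1/2$, which is what storing sampled transitions gives.

Several questions remain. Our two bounds differ by a factor $HA^\gamma$ and logarithms. Sparse-Q has a long exploration phase and is designed only to identify the tradeoff, so an incremental algorithm with the same guarantee would be valuable. For linear CMDPs, the memory needed for $\tilde{\cal O}(\sqrt K)$ bounds lies between $K^{m/(m+3)}$ and $K$, up to logarithms, and we do not know the exact exponent.

\appendix
\section{Notation Table}
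\begin{table}[h]
\caption{Main Symbols}\label{ta:notations}
\begin{center}
\begin{tabular}{c|l}
\toprule
Notation & Definition\\
\midrule
$m$, $M$ & Number of constraints, and bits of memory\\
$\gamma$, $\iota$ & $\frac12+\frac3{2m}$ and $\log(2SAHK)$\\
$u_h$, $J^\pi$ & Reward and utilities as one vector, and its expected total\\
$\Lambda$, $\cal T$ & Initial states and payoff states of the hard CMDP\\
$R$, $B$, $N^m$ & Its rounds, starting states per round, and signs per such state\\
$\cal W$, $\pi_w$ & Simplex of weights, and the greedy policy for weight $w$\\
$n$, $\tau_n$, $\epsilon$ & Row size, error of one row, and total error of Sparse-Q\\
$Z(x)$, $v(x)$ & Virtual queue and reward target of initial state $x$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Useful Lemmas}
We first state the published results that we use. For a positive definite $\Sigma$, write $\|z\|_\Sigma^2=z^\top\Sigma z$.

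\begin{lemma}\label{le:cited}
\begin{enumerate}[label=(\alph*)]
\item {\em (Large sieve \cite{Mon73}.)} If the real numbers $\xi_i$ are pairwise at least $\eta$ apart modulo $1$, then all complex $a_1,\dots,a_L$ satisfy
$$\sum_i\Big|\sum_{l=1}^La_le^{2\pi\sqrt{-1}\,l\xi_i}\Big|^2\le(L+1/\eta)\sum_l|a_l|^2.$$
\item {\em (Partial coloring \cite{Lov15}.)} Let finitely many vectors $v_j\in\mathbb R^s$ and thresholds $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le s/16$. Then some $\chi\in[-1,1]^s$, with at least $s/2$ entries equal to $\pm1$, satisfies $|\ip{\chi}{v_j}|\le c_j\|v_j\|$ for all $j$.
\item {\em (Concentration for rotations \cite[Chapter 5]{Mec19}.)} Let $d\ge4$. A function of a uniformly random element of $SO(d)$ that has mean zero and is $\beta$-Lipschitz in the Frobenius norm has variance proxy $C\beta^2/d$, with $C$ universal.
\item {\em (\cite[Lemmas D.2 and D.4]{Jin20}.)} Let $(x_i)$ be adapted to a filtration $({\cal F}_i)$, let $\phi_i\in\mathbb R^d$ be ${\cal F}_{i-1}$-measurable with $\|\phi_i\|\le1$, and let $\Sigma_k=I+\sum_{i<k}\phi_i\phi_i^\top$. Then $\sum_{k\le K}\|\phi_k\|^2_{\Sigma_k^{-1}}\le2d\log(1+K)$. Let $\cal V$ be a class of functions bounded by $H$ with an $\eta$-cover of size ${\cal N}_\eta$ in the supremum norm. With probability at least $1-p$, for all $k$ and all $f\in\cal V$,
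$$\Big\|\sum_{i<k}\phi_i\big(f(x_i)-\E[f(x_i)|{\cal F}_{i-1}]\big)\Big\|^2_{\Sigma_k^{-1}}\le4H^2\Big(\frac d2\log(k+1)+\log\frac{{\cal N}_\eta}p\Big)+8k^2\eta^2.$$
\end{enumerate}
\end{lemma}
In \cite{Lov15}, the entries in (b) are within an arbitrary tolerance of $\pm1$. The form above follows by compactness.

The next lemma estimates one row of the kernel without storing the others. It aims a batched form of Delayed Q-learning \cite{Str06} at one state at a time, as in reward-free exploration \cite{JinRF}.

\begin{lemma}\label{le:explore}
There is a procedure that, given $(x,a,h)$, uses ${\cal O}(SAH\iota)$ bits and at most $\mathrm{poly}(S,A,H)\,\iota$ episodes, and returns a probability vector $\hat p$. If $x$ is reachable at step $h$, then $\|\hat p-\PP_h(\cdot|x,a)\|_1\le S^{-2}$ with probability at least $1-1/(SAHK)$.
\end{lemma}
\begin{proof}
Let $\eta=1/(10HS^6)$ and $n_1=\lceil C\iota/\eta^2\rceil$. For steps $t<h$, keep a table $q_t(y,b)$ of multiples of $\eta$, initially $1$. Put $v_t(y)=\max_bq_t(y,b)$, and let $v_h$ be the indicator of $x$.

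In each batch, freeze the table and play its greedy policy for $2SAn_1/\eta$ episodes. For each $(y,b,t)$ visited at least $n_1$ times, let $\bar v$ be the average of $v_{t+1}$ over its first $n_1$ successors. At the end of the batch, set
$$q_t(y,b)\leftarrow\min\{q_t(y,b),\ \eta\lceil\bar v/\eta\rceil+\eta\}.$$
Stop after the first batch that changes no entry. There are at most $SAH/\eta+1$ batches.

By the Hoeffding and Chernoff bounds, the following hold in all batches, except with probability $1/(2SAHK)$. Every $\bar v$ is within $\eta$ of $\PP_tv_{t+1}(y,b)$. Every triple that the greedy policy visits with probability at least $\eta/(SA)$ is visited at least $n_1$ times.

On this event, induction over batches shows that $v_t(y)$ is at least the largest probability of reaching $x$ at step $h$ from $y$ at step $t$. In the last batch, $q_t\le\PP_tv_{t+1}+3\eta$ on all triples of probability at least $\eta/(SA)$. The other triples have total probability at most $\eta$ at each step. Telescoping along the last greedy policy gives
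$$\Pr(x_h=x)\ge\E[v_1(x_1)]-4H\eta\ge S^{-6}/2.$$

Let $n_2=\lceil CS^6\iota\rceil$. Play this policy for $4S^6n_2$ more episodes, with action $a$ at step $h$. Return the empirical distribution of the first $n_2$ successors of $(x,a,h)$, or any point mass if there are fewer. Except with probability $1/(2SAHK)$, there are $n_2$ successors and every coordinate is accurate to $S^{-3}$. The procedure stores ${\cal O}(SAH)$ integers of ${\cal O}(\iota)$ bits each.
\end{proof}

The last lemma supplies the algorithms with large memory. It adapts the usual optimistic analysis \cite{Efr20,Jin20}.

\begin{lemma}\label{le:full}
In a linear CMDP, an algorithm that stores all trajectories has regret and violation ${\cal O}(dH^2\sqrt K\log(2dHK))$. It uses the data only through the counts of the transitions $(h,x,a,x')$.
\end{lemma}
A tabular CMDP is linear with $d=SA$ and indicator features, and its counts take ${\cal O}(S^2AH\iota)$ bits. This gives Theorem \ref{thm:main}(c).

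\begin{proof}
Let $\Theta$ be a $1/(2HK)$-net of the ball of radius $H\sqrt d$ in $\mathbb R^d$. Let $\Pi$ consist of the deterministic policies that, at each step $h$, are greedy for $\ip{\phi_h}{\theta_h}$ with some $\theta_h\in\Theta$ and a fixed rule for ties. For each $w\in\cal W$, the optimal Q-function of the reward $\ip{w}{u_h}$ is linear with weights in this ball. So some policy in $\Pi$ is $1/K$-optimal for that reward from every state. By the minimax theorem, for each $x$ with $\mu_0(x)>0$, some mixture over $\Pi$ has value vector at least $(V^*(x),\rho)-\mathbf 1/K$.

Let ${\cal V}_h$ consist of the functions $x\mapsto\ip{\phi_h(x,\pi_h(x))}{\theta}$, clipped to $[0,H]$, with $\pi\in\Pi$ and $\|\theta\|\le H\sqrt d$. Let ${\cal V}_{H+1}=\{0\}$. These classes contain the reward and utility value functions of every $\pi\in\Pi$ under every linear kernel. They have $1/K$-covers of logarithmic size ${\cal O}(d\log(2dHK))$.

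Write $\phi_{k,h}=\phi_h(x_{k,h},a_{k,h})$ and $\Sigma_{k,h}=I+\sum_{i<k}\phi_{i,h}\phi_{i,h}^\top$. Call a linear kernel $\PP'$ plausible in episode $k$ if, for all $h$ and $f\in{\cal V}_{h+1}$,
$$\Big\|\sum_{i<k}\phi_{i,h}\big(f(x_{i,h+1})-\PP'_hf(x_{i,h},a_{i,h})\big)\Big\|_{\Sigma_{k,h}^{-1}}\le\beta=CH\sqrt{d\log(2dHK)}.$$
By Lemma \ref{le:cited}(d), the true kernel is plausible in all episodes with probability at least $1-1/K$. Suppose that $\PP$ and $\PP'$ are both plausible, and let $f\in{\cal V}_{h+1}$. Then $(\PP'_h-\PP_h)f=\ip{\phi_h}{\theta}$, where $\|\theta\|\le2H\sqrt d$ and $\|(\Sigma_{k,h}-I)\theta\|_{\Sigma_{k,h}^{-1}}\le2\beta$. So $\|\theta\|_{\Sigma_{k,h}}\le4\beta$, and
\begin{equation}
|(\PP'_h-\PP_h)f(x,a)|\le4\beta\|\phi_h(x,a)\|_{\Sigma_{k,h}^{-1}}.\label{eq:width}
\end{equation}

After seeing $x_{k,1}$, the algorithm considers all pairs of a plausible kernel and a mixture over $\Pi$ whose predicted utilities are at least $\rho-\mathbf 1/K$. It plays the mixture of a pair whose predicted reward is within $1/K$ of the supremum, and acts arbitrarily if there is no pair.

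When $\PP$ is plausible, the predicted value vector is at least $(V^*(x_{k,1}),\rho)-(2/K)\mathbf 1$. Telescoping the predicted value functions along the true dynamics and using \eqref{eq:width}, each coordinate of the prediction is wrong by at most the conditional expectation of $4\beta\sum_h\|\phi_{k,h}\|_{\Sigma_{k,h}^{-1}}$. By Lemma \ref{le:cited}(d) and the Cauchy--Schwarz inequality, regret and violation are both at most
$$2+H+4\beta H\sqrt{2dK\log(1+K)}.\qedhere$$
\end{proof}

\end{document}
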